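\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\X}{\Sigma^*}
\newcommand{\OH}{\hat{H}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\PP}{\mathcal{P}}

\title{\textbf{The failure of subadditivity and its order of magnitude\\
in operator-valued algorithmic information theory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
Tadaki defined the operator-valued information content
$\OH(s)=-\log_2M(s)$ of a string $s$ from a universal semi-POVM $M$ on an
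infinite dimensional Hilbert space. He asked whether it is subadditive up to
an additive constant. We show that it is not. On the span of the first $d$
vectors of a computable orthonormal basis, the largest violation, taken over
strings of all lengths, has order exactly $\log\log d$.

More generally, a linear inequality with computable coefficients holds for
$\OH$ on these subspaces with error $O(\log\log d)$ if and only if it holds
for the entropies of classical variables conditioned on a quantum system.
No smaller order of error is possible for any nonzero balanced inequality,
such as strong subadditivity.

Finally, we show that non-commutativity alone does not cause the failure.
For any two semi-POVMs $R,R'$ with invertible elements there is a semi-POVM
$T$, not necessarily lower-computable, such that
$\log_2T(s,t)\geqslant\log_2R(s)+\log_2R'(t)-90I$.
The analogous dimension-free statement holds for every linear inequality
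satisfied by those conditional entropies.
\end{quotation}

\begin{quotation}
\noindent\textbf{Key words:}
algorithmic information theory, universal semi-POVM, subadditivity,
information inequality, conditional von Neumann entropy
\end{quotation}

\begin{quotation}
\noindent\textbf{MSC (2020)}\; 68Q30, 81P15, 81P17, 94A17, 47A63
\end{quotation}

\section{Introduction}

The program-size complexity $H(s)$ of a binary string $s$ obeys the basic
laws of Shannon entropy \cite{C75}. The first of these laws is subadditivity,
$H(s,t)\le H(s)+H(t)+O(1)$. It has a very short proof: $2^{-H(s)}$ is the
largest lower-computable semi-measure up to a constant factor, and a product
of two lower-computable semi-measures is again one \cite{C87}.

Tadaki \cite{T06} replaced semi-measures by quantum measurements.
Let $X$ be an infinite dimensional Hilbert space with a computable orthonormal
basis $e_1,e_2,\dotsc$, and let $\X$ be the set of binary strings.
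A \textit{semi-POVM} is a family $(R(s))_{s\in\X}$ of positive operators with
$\sum_sR(s)\leqslant I$. Tadaki proved that there is a lower-computable
semi-POVM $M$ which dominates every lower-computable semi-POVM up to a constant
factor. He defined his operator version of Chaitin's $\Omega$ as $\sum_sM(s)$,
and the \textit{operator-valued information content} as
\[
  \OH(s)=-\log M(s).
\]
All logarithms in this paper are to base two. Informally,
$\ip{\OH(s)x}{x}$ is the complexity of $s$ for an observer who holds one copy
of the state $x$.

Tadaki showed that $\OH$ shares the symmetry and monotonicity properties of
entropy. In \cite[Section 6]{T06} he left open whether
\begin{equation}\label{sub}
  \OH(s,t)\leqslant\OH(s)+\OH(t)+cI
\end{equation}
holds with a constant $c$. The classical proof is not available, because
$M(s)$ and $M(t)$ need not commute. In this paper we solve this problem.
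We also address the question behind it, namely which laws of information
theory $\OH$ satisfies, and how accurately.

\subsection{Main results}

Let $X_q$ be the span of $e_1,\dots,e_{2^q}$, the state space of $q$ qubits.
Our first theorem refutes \eqref{sub}.

\begin{theorem}\label{fail}
  There is a constant $c$ with the following property. Let $K\ge2$ be a power
  of two and let $n=K\log K$. Then there are strings $s,t$ of length $n$ and
  a unit vector $x\in X_{n+1}$ such that
  \[
    \ip{\OH(s,t)x}{x}\ge\ip{\OH(s)x}{x}+\ip{\OH(t)x}{x}+\log K-c.
  \]
\end{theorem}

To treat general inequalities we need two definitions. For a tuple
$\bs=(s_1,\dots,s_m)$ of strings and a nonempty $J\subseteq\{1,\dots,m\}$,
let $\bs_J$ be the subtuple indexed by $J$, coded as one string by a
computable bijection. For a positive matrix $A$, let $S(A)=-\tr A\log A$.

\begin{definition}
  An ensemble $\rho$ is a family of positive operators $\rho(u)$ on a finite
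  dimensional Hilbert space, only finitely many of which are nonzero. We set
  \[
    \bar\rho=\sum_u\rho(u),\qquad \abs{\rho}=\tr\bar\rho,\qquad
    h(\rho)=\sum_uS(\rho(u))-S(\bar\rho).
  \]
  If the labels are $m$-tuples of strings, the marginal $\rho_J$ is given by
  $\rho_J(u)=\sum_{\bs_J=u}\rho(\bs)$.
\end{definition}

The function $h$ is homogeneous of degree one. When $\abs{\rho}=1$, it is the
von Neumann entropy of the label conditioned on the quantum system. This is
the optimal rate of compression with quantum side information \cite{DW03}.

\begin{definition}
  A form is a family $\lambda=(\lambda_J)$ of reals indexed by the nonempty
  subsets of $\{1,\dots,m\}$. It is valid if $\sum_J\lambda_Jh(\rho_J)\ge0$
  for every ensemble $\rho$. It is balanced if $\sum_{J\ni i}\lambda_J=0$ for
  every $i$. Its defect on $q$ qubits is
  \[
    \delta_\lambda(q)=\sup\Bigl\{-\sum_J\lambda_J\ip{\OH(\bs_J)x}{x}
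    \Bigm|\bs\in(\X)^m,\ x\in X_q,\ \|x\|=1\Bigr\}.
  \]
\end{definition}

The forms expressing subadditivity and strong subadditivity are valid
\cite{LR73} and balanced. Note that the supremum runs over strings of all
lengths.

\begin{theorem}\label{main}
  Let $\lambda$ be a form, and let $a=\sum_J\max\{-\lambda_J,0\}$.
  \begin{enumerate}
    \item If $\lambda$ is valid and its coefficients are computable, then
      $\delta_\lambda(q)\le8a\log q+O(1)$ for $q\ge2$.
    \item If $\lambda$ is not valid, then there is an $\varepsilon>0$ such
      that $\delta_\lambda(q)\ge\varepsilon q$ for all large $q$.
    \item If $\lambda$ is valid, balanced and nonzero, then there is an
      $\varepsilon>0$ such that $\delta_\lambda(q)\ge\varepsilon\log q$ for
      all large $q$.
  \end{enumerate}
\end{theorem}

Thus no nonzero balanced inequality holds for $\OH$ up to a constant.
For subadditivity itself, Theorems \ref{fail} and \ref{main} give
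\begin{equation}\label{twosided}
  \log q-\log\log q-O(1)\le\delta_{\mathrm{sub}}(q)\le8\log q+O(1).
\end{equation}
In terms of the dimension $d=2^q$, the defect has order $\log\log d$.

The third theorem locates the cause of the failure. If lower-computability is
not required, then every valid inequality holds with a constant error on the
whole of $X$.

\begin{theorem}\label{free}
  Let $\lambda$ be a valid form. For each $J$ with $\lambda_J>0$, let $R_J$
  be an arbitrary semi-POVM on $X$ with invertible elements. Then for the $J$
  with $\lambda_J<0$ there are semi-POVMs $R_J$ with invertible elements such
  that, for all $\bs$,
  \[
    \sum_{J:\,\lambda_J\ne0}\lambda_J\bigl(-\log R_J(\bs_J)\bigr)
    \geqslant-30\sum_J\abs{\lambda_J}\,I.
  \]
\end{theorem}

In particular there is a semi-POVM $T$ with
$-\log T(s,t)\leqslant\OH(s)+\OH(t)+90I$. It serves as a product of $M$ with
itself. By Theorem \ref{fail}, no such $T$ is lower-computable.

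\subsection{Related works}

Hammer, Romashchenko, Shen and Vereshchagin \cite{HRSV00} proved that Shannon
entropy and Kolmogorov complexity satisfy the same linear inequalities, up to
an error logarithmic in the complexities. Parts (i) and (ii) of Theorem
\ref{main} are modeled on their theorem. The term ``balanced'' is taken from
\cite{Ch03}.

G\'acs \cite{G01} introduced the negative logarithm of a universal
semi-density matrix as a complexity operator for quantum states, and Takisaka
\cite{Tk14} studied it in infinite dimension. That operator is subadditive for
a composite system, because the two factors act on different spaces and their
tensor product is lower-computable. In \eqref{sub} both measurements act on
the same system.

In a fixed finite dimension $d$, Tadaki \cite{T03} proved subadditivity by
showing that a universal semi-POVM is equivalent to $2^{-H(s)}I$. That
comparison loses a factor $d$, and so it gives an error of order $\log d$.
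As far as we know, no better bound and no counterexample to \eqref{sub} has
been published.

We use several known devices. The proof of Theorem \ref{fail} is a game
against the approximation of a universal object, as is usual in this subject
\cite{MMSV10}. The proof of Theorem \ref{main} uses the pinching inequality
\cite{H02}, decreasing projections in the manner of Cuculescu \cite{Cu71},
and the dyadic argument of the Rademacher--Menshov theorem \cite{KS89}.
The quantity estimated in Proposition \ref{entropy} is a conditional version
of the measured relative entropy, in the variational form of \cite{BFT17}.
Pinching onto spectral bands, as in \cite{TH13}, compares such quantities with
unpinched entropies, at the cost of the logarithm of the number of bands.
We compare with the pinched entropy instead and obtain an absolute constant.

\subsection{Organization of the paper}

Section \ref{prelim} collects the facts that we use.
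We prove Theorem \ref{fail} in Section \ref{failure},
Theorem \ref{main} in Section \ref{inequalities},
and Theorem \ref{free} in Section \ref{noncomputable}.
Section \ref{discussion} states what remains open.

\section{Preliminaries}\label{prelim}

\subsection{Notation}

We identify $\X$ with the positive integers, so that
$\sum_{u\in\X}2^{-u}=1$. We write $\OH(s,t)$ and $M(s,t)$ for the values at
the code of the pair $(s,t)$. For a vector $v$, the operator $vv^*$ maps $y$
to $\ip{y}{v}v$. An operator on a subspace of $X$ is extended by zero when it
is compared with an operator on $X$. Its logarithm is always taken on the
subspace. A vector or an operator is \textit{rational} if it has finitely
many nonzero entries in the basis $\{e_i\}$ and these lie in
$\mathbb{Q}+i\mathbb{Q}$.

\subsection{Operators and entropy}

We use the following standard facts \cite{B97,HP03}. The logarithm is operator
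monotone and operator concave. If $A$ is positive and invertible, and $\Pi$ is
the projection onto a subspace $V$, then on $V$ we have Jensen's inequality
\begin{equation}\label{jensen}
  \Pi(\log A)\Pi\leqslant\log(\Pi A\Pi).
\end{equation}
For positive $A$ and arbitrary $B_1,\dots,B_p$,
\begin{equation}\label{cs}
  \Bigl(\sum_iB_i\Bigr)A\Bigl(\sum_iB_i\Bigr)^*\leqslant p\sum_iB_iAB_i^*.
\end{equation}
If projections $P_1,\dots,P_p$ sum to $I$, the associated \textit{pinching} is
$\PP(A)=\sum_iP_iAP_i$. By \eqref{cs}, $A\leqslant p\,\PP(A)$.

For positive matrices, $S(A+B)\le S(A)+S(B)$. If $w=\tr A>0$ and $L$ is
Hermitian, then Gibbs' inequality states that
\begin{equation}\label{gibbs}
  S(A)+\tr AL\le w\log\bigl(\tr2^L/w\bigr).
\end{equation}

\begin{lemma}\label{shannon}
  Let $\rho$ be an ensemble, and let $N$ be a semi-POVM with invertible
  elements on the same space $V$. Then
  $-\sum_u\tr\rho(u)\log N(u)\ge h(\rho)$.
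\end{lemma}

\begin{proof}
  Apply \eqref{gibbs} to $A=\bigoplus_u\rho(u)$ and
  $L=\bigoplus_u(\log(\bar\rho+\varepsilon I)+\log N(u))$, where $u$ runs over
  the support of $\rho$. The Golden--Thompson inequality
  $\tr2^{B+C}\le\tr2^B2^C$ gives $\tr2^L\le\abs{\rho}+\varepsilon\dim V$.
  Now let $\varepsilon\to0$.
\end{proof}

\subsection{The universal semi-POVM}

We need three facts from \cite{T06}.

First, $M$ may be chosen so that $M(u)$ is the strong limit of a nondecreasing
sequence of positive rational operators $M_l(u)$, computable from $l$ and $u$
(proof of Theorem 3.21 there). Another choice of $M$ changes $\OH$ by a
uniformly bounded operator (Proposition 5.2 there).

Second, every semi-POVM $R$ which is the limit of such a sequence is
lower-computable. Hence $R(u)\leqslant CM(u)$ for all $u$, with a constant
$C$. In particular $2^{-u}I\leqslant CM(u)$, so each $\OH(u)$ is bounded.

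Third, for each partial recursive $\psi$ there is a $c$ such that
$\OH(\psi(u))\leqslant\OH(u)+cI$ whenever $\psi(u)$ is defined
(Theorem 5.4 there).

We call a semi-POVM $R$ \textit{enumerable} if $R(u)=\sum_nD(n,u)$, where the
$D(n,u)$ are positive finite matrices whose sizes and entries are uniformly
computable.

\begin{lemma}\label{domination}\
  \begin{enumerate}
    \item If $R$ is enumerable, then there is a $C$ such that
      $R(u)\leqslant CM(u)$ for all $u$.
    \item Let $A$ be positive definite on a finite dimensional subspace $V$,
      and suppose that $A\leqslant CM(u)$. Then
      $\ip{\OH(u)x}{x}\le\log C-\ip{(\log A)x}{x}$ for every unit vector
      $x\in V$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For (i), compute rational operators $D'$ with
  $D(n,u)\leqslant D'(n,u)\leqslant D(n,u)+2^{-n-u}I$, and apply the second
  fact to $\frac12\sum_nD'(n,u)$. For (ii), take logarithms in
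  $A+\varepsilon I\leqslant CM(u)+\varepsilon I$ and let $\varepsilon\to0$.
\end{proof}

\section{The failure of subadditivity}\label{failure}

The idea is to superpose states repeatedly, in such a way that each
superposition forgets one letter of $s$ and of $t$. A single semi-POVM can
follow all of these steps at a bounded total cost. For the pair $(s,t)$,
however, the number of agreeing letters shows how many steps have been taken.
A joint measurement therefore has to pay for each step separately.

Fix a power of two $K=2k\ge2$, and let $n=K\log K$. We read a string $s$ of
length $n$ as a word $s(1)\dots s(K)$ over an alphabet of $K$ letters.
A \textit{node} of depth $j\in\{0,\dots,k\}$ is a sequence
$\nu=((p_1,a_1),\dots,(p_j,a_j))$ of distinct positions $p_i$ and arbitrary
letters $a_i$. A word $s$ \textit{fits} $\nu$ if $s(p_i)=a_i$ for all $i$.
The number of such words is $1/\mu_j$, where
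\[
  \mu_j=K^{j-K}.
\]
A node of depth $j<k$ has $N_j=(K-j)K$ \textit{children}, its extensions by one
pair. The nodes of depth $k$ are the \textit{leaves}.

There are at most $K^{2k}=2^n$ leaves. We assign to the leaves $\nu$ distinct
basis vectors $v_\nu=e_i$ with $2^n<i\le2^{n+1}$. Let $\Pi_K$ be the projection
onto their span. The projections $\Pi_K$ for different $K$ are orthogonal.

Let $\nu$ have depth $j<k$, and suppose that $v_c$ is defined for each child
$c$ of $\nu$. Given a choice of signs $w_c=\pm v_c$, we set
\[
  v_\nu=N_j^{-1/2}\sum_cw_c.
\]
For $s$ fitting $\nu$ we also set
\[
  y_{\nu,s}=KN_j^{-1/2}\sum_{c:\ s\text{ fits }c}w_c,\qquad
  z_{\nu,s}=y_{\nu,s}-v_\nu,\qquad
  D_\nu(s)=k\mu_j\,z_{\nu,s}z_{\nu,s}^*.
\]
For a leaf $\nu$ and $s$ fitting $\nu$, we set $D_\nu(s)=\mu_kv_\nu v_\nu^*$.
If $s$ does not fit $\nu$, then $D_\nu(s)=0$. The vectors $v_\nu$ of any one
depth are orthonormal. All the operators $v_\nu v_\nu^*$ and $D_\nu(s)$ are
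rational.

\begin{lemma}\label{tree}
  Suppose that $v_\nu$ has been defined, with arbitrary signs, for all nodes
  of depth at least $j$. Let $R(s)$ be the sum of $D_\nu(s)$ over these nodes.
  Then the following hold.
  \begin{enumerate}
    \item $\sum_sR(s)\leqslant2\Pi_K$.
    \item $R(s)\geqslant\frac13\mu_jv_\nu v_\nu^*$ whenever $\nu$ has depth
      $j$ and $s$ fits $\nu$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $\nu$ have depth $i<k$. A word $s$ which fits $\nu$ fits exactly $K-i$
  children. Hence $\|y_{\nu,s}\|^2=K$ and $\ip{y_{\nu,s}}{v_\nu}=1$.
  Thus $z_{\nu,s}$ lies in the space $W_\nu$ of vectors which are in the span
  of the $v_c$ and are orthogonal to $v_\nu$.

  The spaces $W_\nu$ are mutually orthogonal. Indeed, incomparable nodes use
  disjoint sets of leaves. If $\nu'$ is a proper extension of $\nu$, then a
  vector of $W_\nu$, restricted to the leaves extending $\nu'$, is a multiple
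  of $v_{\nu'}$.

  Choose $s$ uniformly among the words fitting $\nu$. Then $y_{\nu,s}$ has mean
  $v_\nu$, and it is a sum of independent vectors, one for each unused
  position. Each child is fitted with probability $1/K$. The covariance of
  $y_{\nu,s}$ is at most the sum of the second moments of the summands, so
  \[
    \sum_{s\text{ fits }\nu}\mu_i\,z_{\nu,s}z_{\nu,s}^*
    \leqslant\frac{K^2}{N_i}\cdot\frac1K\sum_cv_cv_c^*
    =\frac1{K-i}\sum_cv_cv_c^*\leqslant\frac1kI.
  \]
  Therefore $\sum_sD_\nu(s)$ is at most the projection onto $W_\nu$. These
  projections sum to at most $\Pi_K$, and the leaves contribute exactly
  $\Pi_K$. This proves (i).

  For (ii), let $R_\nu(s)$ be the sum of $D_{\nu'}(s)$ over $\nu$ and all its
  extensions $\nu'$. Let $\theta_i=(1+1/k)^{i-k}$, so that $1/3<\theta_i\le1$.
  We show by downward induction on the depth $i$ of $\nu$ that
  $R_\nu(s)\geqslant\theta_i\mu_iv_\nu v_\nu^*$ when $s$ fits $\nu$. This is
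  clear for leaves. For $i<k$, write $y=y_{\nu,s}$ and $z=z_{\nu,s}$. Since
  $\|y\|^2=K$, we have
  $yy^*\leqslant K\sum_{c:\,s\text{ fits }c}v_cv_c^*$.
  Since $\mu_{i+1}=K\mu_i$, the induction hypothesis gives
  \[
    R_\nu(s)\geqslant\theta_{i+1}\mu_i\,(yy^*+kzz^*).
  \]
  Finally, $v_\nu=y-z$ implies
  $v_\nu v_\nu^*\leqslant(1+1/k)(yy^*+kzz^*)$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fail}]
  Let $B_j^l$ be the sum of $M_l(s,t)$ over the pairs of words which agree in
  exactly $j$ positions, and let $B_j=\lim_lB_j^l$. Then
  $\sum_jB_j\leqslant I$. For $j=k,k-1,\dots,0$ in turn, we perform the
  following steps. When round $j$ begins, the vectors of depth $j$ are defined.
  \begin{enumerate}
    \item Output the operators $D_\nu(s)$ for all nodes $\nu$ of depth $j$.
    \item Search for an $l$, larger than those found earlier, such that
      $\ip{B_j^lv_\nu}{v_\nu}>1/k$ for all nodes $\nu$ of depth $j$.
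      Put $C=\sum_{i=j}^kB_i^l$.
    \item If $j>0$, choose the signs at each node $\nu$ of depth $j-1$ so that
      $\ip{Cv_\nu}{v_\nu}$ is at least the average of $\ip{Cv_c}{v_c}$ over
      the children $c$.
  \end{enumerate}
  Suitable signs exist, because that average is the expectation of
  $\ip{Cv_\nu}{v_\nu}$ under independent random signs. All the numbers compared
  are rational, so the procedure is effective.

  The operators $B_i^l$ increase with $l$. Hence, by induction, when the search
  in round $j$ succeeds we have $\ip{Cv_\nu}{v_\nu}>(k-j+1)/k$ at every node of
  depth $j$. For $j=0$ this contradicts $C\leqslant I$. So the search in some
  round $j$ never ends. There are only finitely many nodes, and therefore some
  node $\nu$ of depth $j$ satisfies
  \[
    \ip{B_jx}{x}\le1/k,\qquad\text{where }x=v_\nu\in X_{n+1}.
  \]
  The number of pairs of words which both fit $\nu$ and differ in all other
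  positions is $\mu_j^{-2}(1-1/K)^{K-j}\ge\mu_j^{-2}/4$. All these pairs occur
  in $B_j$. So one of them satisfies $\ip{M(s,t)x}{x}\le8\mu_j^2/K$, and
  \eqref{jensen} gives
  \begin{equation}\label{joint}
    \ip{\OH(s,t)x}{x}\ge-2\log\mu_j+\log K-3.
  \end{equation}

  Now run the procedures for all $K$ in parallel. By Lemma \ref{tree} (i) and
  the orthogonality of the $\Pi_K$, half the sum of all outputs is an
  enumerable semi-POVM. By Lemma \ref{tree} (ii) and Lemma \ref{domination},
  there is a constant $c'$, independent of $K$, such that both
  $\ip{\OH(s)x}{x}$ and $\ip{\OH(t)x}{x}$ are at most $-\log\mu_j+c'$.
  Together with \eqref{joint}, this proves the theorem.
\end{proof}

For $q\ge3$, take the largest power of two $K$ with $K\log K+1\le q$. Then
$\log K\ge\log q-\log\log q-O(1)$. This gives the lower bound in
\eqref{twosided}.

\section{Information inequalities for $\OH$}\label{inequalities}

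\subsection{The upper bound}

For an ensemble $\omega$, the operator $\log\bar\omega-\log\omega(u)$ plays the
role of the information in $u$ given the quantum system. We shall enumerate an
ensemble for which these operators satisfy the desired inequality, and then
convert it into a semi-POVM. The conversion amounts to a division by
$\bar\omega$, and this operation is not monotone. We therefore replace the
spectral projections of $\bar\omega$ by projections which move in one direction
only. The first lemma bounds the cost of following them.

\begin{lemma}\label{menshov}
  Let $q\ge1$, and let $\Lambda>0$ be rational. Suppose that an algorithm
  produces rational projections $I=Z^0\geqslant Z^1\geqslant\dotsb$ on $X_q$
  and rational ensembles $0=\omega^0\leqslant\omega^1\leqslant\dotsb$ on $X_q$
  with labels in $\X$. Suppose that $\abs{\omega^n}$ is bounded and that
  $Z^n\bar\omega^nZ^n\leqslant\Lambda I$ for all $n$. Let $Z$ and $\omega$ be
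  the limits. Then there is an enumerable semi-POVM $T$, obtained effectively
  from $q$, $\Lambda$ and the algorithm, such that
  \[
    Z\omega(u)Z\leqslant33q^3\Lambda\,T(u)\qquad\text{for all }u.
  \]
\end{lemma}

\begin{proof}
  Let $Y_0,Y_1,\dots,Y_e=Z$ be the distinct values of $Z^n$ in order. Then
  $e\le2^q$. Define $r(n)$ by $Z^n=Y_{r(n)}$, and let
  $\Delta^n=\omega^n-\omega^{n-1}$.

  Call an interval of integers $F=(b,b']\subseteq(0,e]$ \textit{dyadic} if
  $b'-b$ is a power of two which divides $b$. For such an $F$, set
  \[
    E_F=Y_b-Y_{b'},\qquad\omega_F=\sum_{n:\ r(n)\le b}\Delta^n.
  \]
  Both are known as soon as $Y_{b'}$ appears. Hence we can enumerate
  \[
    U(u)=\sum_nZ^n\Delta^n(u)Z^n,\qquad V(u)=\sum_FE_F\,\omega_F(u)E_F.
  \]
  Each interval $(r(n),e]$ is a disjoint union of at most $2q$ dyadic intervals
  $(b,b']$, all with $b\ge r(n)$. The difference $Z^n-Z$ is the sum of the
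  corresponding $E_F$. Apply \eqref{cs} to $Z=Z^n-\sum E_F$ and to
  $Z^n=Z+\sum E_F$, with $A=\Delta^n(u)$, and sum over $n$. This gives
  \begin{align}
    Z\omega(u)Z&\leqslant(2q+1)\bigl(U(u)+V(u)\bigr),\label{rm1}\\
    U(u)&\leqslant(2q+1)\bigl(Z\omega(u)Z+V(u)\bigr).\label{rm2}
  \end{align}
  The hypothesis, at the last $n$ with $r(n)=b$, gives
  $E_F\bar\omega_FE_F\leqslant\Lambda E_F$. The projections $E_F$ for intervals
  of one length are orthogonal, and there are at most $q+1$ lengths. Thus
  $\sum_uV(u)\leqslant(q+1)\Lambda I$. By \eqref{rm2},
  $\sum_uU(u)\leqslant(2q+1)(q+2)\Lambda I$. So $T=(U+V)/(11q^2\Lambda)$ is a
  semi-POVM, and the lemma follows from \eqref{rm1}.
\end{proof}

Let $\lambda$ be valid with computable coefficients. Write
$\alpha_J=\max\{-\lambda_J,0\}$ and $\beta_J=\max\{\lambda_J,0\}$, so that
$a=\sum_J\alpha_J$. If $a=0$, then Theorem \ref{main} (i) follows from
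$\OH\geqslant0$. So assume that $a>0$. Fix $q\ge2$, and put
\[
  d=2^q,\qquad\ell=q+1,\qquad c=a\log(2\ell+1).
\]
With $\Pi$ the projection onto $X_q$, define operators on $X_q$ by
\[
  N_n(u)=\tfrac12\bigl(\Pi M_n(u)\Pi+2^{-u}I\bigr),\qquad
  G_n(\bs)=-\sum_J\beta_J\log N_n(\bs_J).
\]
The $N_n$ increase to a semi-POVM $N$, and the $G_n(\bs)$ decrease to a limit
$G(\bs)$. By \eqref{jensen}, every unit vector $x\in X_q$ satisfies
\begin{equation}\label{GH}
  \ip{G(\bs)x}{x}\le\sum_J\beta_J\bigl(\ip{\OH(\bs_J)x}{x}+1\bigr).
\end{equation}
For a family $\omega$ of positive operators on $X_q$ labeled by tuples, we
write $\tilde\omega_J(u)=\omega_J(u)+2^{-u}I$.

\begin{lemma}\label{greedy}
  There is an algorithm, uniform in $q$, which at each stage holds a rational
  ensemble $\omega$ on $X_q$ and rational projections $P_0,\dots,P_\ell$ with
  sum $I$, and which has the following properties. Here
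  $Z_j=P_0+\dots+P_j$ and $L=\sum_jjP_j$.
  \begin{enumerate}
    \item Initially $\omega=0$ and $P_0=I$. From stage to stage, $\omega$
      increases and each $Z_j$ decreases.
    \item After each stage, $\abs{\omega}\le d$ and
      $Z_j\bar\omega Z_j\leqslant2^{j+1}I$ for all $j$.
    \item The limiting values satisfy, for every $\bs$,
      \[
        \sum_J\alpha_J\bigl(L-\log\tilde\omega_J(\bs_J)\bigr)
        \leqslant G(\bs)+(c+2a)I.
      \]
  \end{enumerate}
\end{lemma}

\begin{proof}
  Consider the pairs $(\bs,\Delta)$, where $\Delta$ is a nonzero positive
  rational operator on $X_q$ with $\tr\Delta\le d$. List them effectively, so
  that each occurs infinitely often. At stage $n$, take the $n$-th pair and
  compute, with error at most $2^{-n}$, the number
  \[
    g=\sum_J\alpha_J\Bigl(S\bigl(\tilde\omega_J(\bs_J)+\Delta\bigr)
    -S\bigl(\tilde\omega_J(\bs_J)\bigr)\Bigr)
    +\tr\Delta\bigl(aL-G_n(\bs)-cI\bigr).
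  \]
  If the computed value exceeds $2^{-n}$, we \textit{accept} the pair and add
  $\Delta$ to $\omega(\bs)$. Thus an accepted pair has $g>0$, and a pair with
  $g>2^{1-n}$ is accepted.

  Next, as long as $P_j\bar\omega P_j\leqslant2^jP_j$ fails for some $j$, we
  make a \textit{promotion}. That is, we find a rational vector $v$ in the
  range of $P_j$ with $\ip{\bar\omega v}{v}>2^j\|v\|^2$, and we transfer
  $vv^*/\|v\|^2$ from $P_j$ to $P_{j+1}$. Assume inductively that
  $\abs{\omega}\le d$ before the stage. Then $\abs{\omega}\le2d=2^\ell$ during
  the stage, so no promotion has $j=\ell$. A promotion decreases $Z_j$, leaves
  the other $Z_i$ unchanged, and adds a projection of rank one to $L$. Hence
  there are at most $\ell d$ promotions altogether, and (i) holds. At the end
  of the stage,
  \[
    \|Z_j\bar\omega Z_j\|=\|\bar\omega^{1/2}Z_j\bar\omega^{1/2}\|
    \le\sum_{i\le j}\|P_i\bar\omega P_i\|\le2^{j+1}.
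  \]

  We now show that $\abs{\omega}\le d$ at the end of the stage. We may assume
  that $\omega\ne0$. The vectors promoted out of $P_j$ so far are mutually
  orthogonal and span the range of $I-Z_j$. Each of them still satisfies
  $\ip{\bar\omega v}{v}>2^j\|v\|^2$. So $2^j\rank(I-Z_j)\le\abs{\omega}$, and
  \begin{equation}\label{trace}
    \tr2^L\le d+\sum_{j=1}^\ell2^j\rank(I-Z_{j-1})\le d+2\ell\abs{\omega}.
  \end{equation}
  Add the inequalities $g>0$ for all pairs accepted so far. The entropy terms
  telescope, $L$ has only increased, and $G_n\geqslant G$. We obtain
  \[
    \sum_{J,u}\alpha_J\bigl(S(\tilde\omega_J(u))-S(2^{-u}I)\bigr)
    +a\tr\bar\omega L
    \ge\sum_{\bs}\tr\omega(\bs)G(\bs)+c\abs{\omega}.
  \]
  Since $S$ is subadditive, the first sum is at most
  $\sum_J\alpha_Jh(\omega_J)+aS(\bar\omega)$. By Lemma \ref{shannon} and the
  validity of $\lambda$,
  \[
    \sum_{\bs}\tr\omega(\bs)G(\bs)\ge\sum_J\beta_Jh(\omega_J)
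    \ge\sum_J\alpha_Jh(\omega_J).
  \]
  Therefore, by \eqref{gibbs} and \eqref{trace},
  \[
    c\abs{\omega}\le a\bigl(S(\bar\omega)+\tr\bar\omega L\bigr)
    \le a\abs{\omega}\log\bigl(d/\abs{\omega}+2\ell\bigr).
  \]
  As $c=a\log(2\ell+1)$, this forces $\abs{\omega}\le d$. Thus (ii) holds.

  It follows that $\omega$ converges and that $L$ is eventually constant.
  For a fixed pair $(\bs,\Delta)$, the values of $g$ converge to the same
  expression in the limiting $\omega$, $L$ and $G$. This limit is not positive.
  Otherwise the pair would be accepted infinitely often, contrary to (ii).
  Replace $\Delta$ by $\varepsilon\Delta$ with $\varepsilon$ rational, divide
  by $\varepsilon$, and let $\varepsilon\to0$. The derivative of $S$ at a
  positive definite $A$ in the direction $\Delta$ is
  $-\tr\Delta\log A-(\log e)\tr\Delta$. Hence
  \[
    \tr\Delta\Bigl(\sum_J\alpha_J\bigl(L-\log\tilde\omega_J(\bs_J)\bigr)
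    -G(\bs)-(c+a\log e)I\Bigr)\le0
  \]
  for every positive rational $\Delta$. This implies (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (i)]
  Apply Lemma \ref{menshov} to the successive values of $Z_j$ and $\omega_J$ in
  Lemma \ref{greedy}, with $\Lambda=2^{j+1}$. We get uniformly enumerable
  semi-POVMs $T_{q,J,j}$ such that the limiting values satisfy
  \[
    2^{-j}Z_j\omega_J(u)Z_j\leqslant66q^3T_{q,J,j}(u).
  \]
  For each $J$, the mixture
  $\sum_{q\ge2}\sum_{j=0}^{q+1}T_{q,J,j}/(q^2(q+2))$ is an enumerable
  semi-POVM. So $\sum_jT_{q,J,j}(u)\leqslant Cq^3M(u)$. Here and below the
  constants do not depend on $q$, $u$ or $\bs$.

  Let $\PP$ be the pinching by the limiting $P_0,\dots,P_\ell$. Apply
  \eqref{cs} to $P_j=Z_j-Z_{j-1}$, where $Z_{-1}=0$. Then
  \[
    A(u):=2^{-L}\PP(\tilde\omega_J(u))
    \leqslant2^{-u}I+3\sum_j2^{-j}Z_j\omega_J(u)Z_j
    \leqslant C'q^6M(u).
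  \]
  The two factors of $A(u)$ commute. By the pinching inequality,
  \[
    -\log A(u)=L-\log\PP(\tilde\omega_J(u))
    \leqslant L-\log\tilde\omega_J(u)+\log(q+2)\,I.
  \]
  So Lemma \ref{domination} (ii) gives, for every unit vector $x\in X_q$,
  \[
    \ip{\OH(u)x}{x}\le\ip{(L-\log\tilde\omega_J(u))x}{x}+7\log q+O(1).
  \]
  Put $u=\bs_J$, multiply by $\alpha_J$, and sum over $J$. By Lemma
  \ref{greedy} (iii), the inequality \eqref{GH}, and $c=a\log q+O(1)$,
  \[
    \sum_J\alpha_J\ip{\OH(\bs_J)x}{x}
    \le\sum_J\beta_J\ip{\OH(\bs_J)x}{x}+8a\log q+O(1).\qedhere
  \]
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem \ref{main} (ii)]
  Choose an ensemble $\rho$ with $\abs{\rho}=1$ and
  $\sum_J\lambda_Jh(\rho_J)=-\eta<0$. By relabeling and continuity, we may
  assume the following for some $p$. The ensemble acts on $X_p$, its labels are
  all $m$-tuples of strings of length $p$, and each $\rho(\bs)$ is rational and
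  positive definite. Let $\tau=\rho^{\otimes n}$, acting on $X_{pn}$, with the
  labels concatenated coordinatewise. Then $h(\tau_J)=nh(\rho_J)$. We claim
  that
  \begin{equation}\label{average}
    \sum_u\tr\tau_J(u)\OH(u)=nh(\rho_J)+O(\log n).
  \end{equation}
  The lower bound follows from \eqref{jensen} and Lemma \ref{shannon}.
  For the upper bound, let $\PP$ be the pinching by the eigenspaces of
  $\bar\tau$. There are at most $(n+1)^{2^p}$ of them. The operators
  $T_n(u)=\bar\tau^{-1}\PP(\tau_J(u))$ form a POVM on $X_{pn}$, and their
  entries are algebraic numbers computable from $n$ and $u$. So
  $T_n(u)\leqslant Cn^2M(u)$ by Lemma \ref{domination} (i). On the support of
  $\tau_J$, the pinching inequality gives
  \[
    -\log T_n(u)\leqslant\log\bar\tau-\log\tau_J(u)+2^p\log(n+1)\,I.
  \]
  Now Lemma \ref{domination} (ii) proves \eqref{average}. It follows that
  \[
    \sum_{\bs}\tr\Bigl(\tau(\bs)\sum_J\lambda_J\OH(\bs_J)\Bigr)
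    =-\eta n+O(\log n).
  \]
  The left side is an average over tuples $\bs$ and unit eigenvectors of
  $\tau(\bs)$. Hence $\delta_\lambda(pn)\ge\eta n-O(\log n)$. Since
  $\delta_\lambda$ is nondecreasing, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (iii)]
  For $A\subseteq[m]=\{1,\dots,m\}$, let
  $f(A)=\sum_{J\cap A\ne\emptyset}\lambda_J$. Apply validity in dimension one,
  with the variables in $A$ equal to one fair bit and the others constant.
  This gives $f(A)\ge0$. Since
  $\sum_{J\subseteq A}\lambda_J=f([m])-f([m]\setminus A)$ and $\lambda\ne0$,
  the function $f$ is not identically zero. Let $C$ be a minimal set with
  $f(C)>0$. As $\lambda$ is balanced, $C$ has at least two elements. Split it
  into nonempty sets $A$ and $B$. Then $f(A)=f(B)=0$.

  Let $s_i=s$ for $i\in A$, let $s_i=t$ for $i\in B$, and let the other $s_i$
  be empty. By the third fact of Section \ref{prelim}, $\OH(\bs_J)$ equals
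  $\OH(s)$, $\OH(t)$, $\OH(s,t)$ or $0$ up to a uniformly bounded operator.
  These four cases occur when $J$ meets only $A$, only $B$, both, or neither.
  The total coefficients in the first three cases are $f(C)-f(B)$,
  $f(C)-f(A)$ and $f(A)+f(B)-f(C)$. Therefore
  \[
    \sum_J\lambda_J\OH(\bs_J)=f(C)\bigl(\OH(s)+\OH(t)-\OH(s,t)\bigr)+O(1).
  \]
  So $\delta_\lambda(q)\ge f(C)\,\delta_{\mathrm{sub}}(q)-O(1)$, and the lower
  bound in \eqref{twosided} completes the proof.
\end{proof}

\section{Inequalities without lower-computability}\label{noncomputable}

To make a positive operator commute with a given one, one usually applies the
pinching inequality and loses a factor equal to the number of blocks.
The next lemma shows that an absolute constant suffices if only the logarithm
has to increase.

\begin{lemma}\label{commute}
  Let $T$ and $\sigma$ be positive definite matrices, and suppose that all
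  eigenvalues of $\sigma$ are integer powers of two. Then there is a positive
  definite $T'$ which commutes with $\sigma$ and satisfies
  \[
    \log T\leqslant\log T',\qquad\tr\sigma T'\le2^{29}\tr\sigma T.
  \]
\end{lemma}

\begin{proof}
  All indices in this proof range over the integers. Let
  $\sigma=\sum_j2^jP_j$ be the spectral decomposition. Round the eigenvalues of
  $T$ up to powers of two. This gives $T_0=\sum_i2^iQ_i$ with
  $T\leqslant T_0\leqslant2T$. On the range of $Q_i$, let $Q_{i,l}$ be the
  spectral projection of $Q_i\sigma Q_i$ for the interval $[2^l,2^{l+1})$. Put
  $K_b=\sum_{i,l}P_{l+b}Q_{i,l}$, so that $\sum_bK_b=I$. Define
  \[
    T_1=\sum_b\max\{1,2^{-b}\}K_bT_0K_b^*
    =\sum_{i,l,j}2^i\max\{1,2^{l-j}\}P_jQ_{i,l}P_j.
  \]
  Then $T_1$ commutes with $\sigma$. It is positive definite, since it
  dominates $\sum_jP_jT_0P_j$. Moreover,
  \begin{equation}\label{cost}
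    \tr\sigma T_1\le\sum_{i,l,j}2^i(2^j+2^l)\tr P_jQ_{i,l}
    \le2\tr\sigma T_0\le4\tr\sigma T.
  \end{equation}

  Let $Q'_i$ be the spectral projection of $T_1$ for $(2^{i-1},2^i]$. We have
  two estimates. First, $2^i\max\{1,2^{-b}\}K_bQ_iK_b^*\leqslant T_1$, and so
  \[
    \|Q'_{i-r}K_bQ_i\|^2\le2^{-r}\min\{1,2^b\}.
  \]
  Second, $2^{l+b}Q_{i,l}P_{l+b}Q_{i,l}\leqslant Q_{i,l}\sigma Q_{i,l}
  \leqslant2^{l+1}I$. The summands of $K_bQ_i=\sum_lP_{l+b}Q_{i,l}$ have
  mutually orthogonal ranges and mutually orthogonal initial spaces. Hence
  \[
    \|K_bQ_i\|^2\le2^{1-b}.
  \]
  For $r\ge0$, use the first estimate when $b\le r$ and the second when $b>r$.
  This gives
  \[
    \|Q'_{i-r}Q_i\|\le\sum_{b\le0}2^{(b-r)/2}+r2^{-r/2}+\sum_{b>r}2^{(1-b)/2}
    \le(r+7)2^{-r/2}.
  \]
  For $r<0$ we use $\|Q'_{i-r}Q_i\|\le1$. Now write
  \[
    T_1^{-1/4}T_0^{1/4}=\sum_r\sum_i2^{i/4}\,T_1^{-1/4}Q'_{i-r}Q_i.
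  \]
  For fixed $r$, the summands again have orthogonal ranges and orthogonal
  initial spaces. Each has norm at most $2^{(r+1)/4}\|Q'_{i-r}Q_i\|$. Therefore
  \[
    \|T_1^{-1/4}T_0^{1/4}\|
    \le\sum_{r<0}2^{(r+1)/4}+\sum_{r\ge0}(r+7)2^{(1-r)/4}<100.
  \]
  This means that $T_0^{1/2}\leqslant10^4\,T_1^{1/2}$. Taking logarithms, we get
  $\log T\leqslant\log T_0\leqslant\log(10^8T_1)$. So $T'=10^8T_1$ has the
  required properties, by \eqref{cost} and $4\cdot10^8<2^{29}$.
\end{proof}

The lemma identifies the best average of $-\log N(u)$ with a conditional
entropy, up to an absolute constant. The pinching involved depends only on
$\bar\rho$. It is therefore the same for all marginals of $\rho$.

\begin{proposition}\label{entropy}
  Let $\rho$ be an ensemble with labels in $\X$, with $\abs{\rho}=1$, and with
  $\bar\rho$ invertible. Let $L=\lceil\log\bar\rho\rceil$ and $\sigma=2^L$.
  Let $\PP$ be the pinching by the eigenspaces of $\sigma$, and let $\PP\rho$
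  be the ensemble $(\PP(\rho(u)))_u$.
  \begin{enumerate}
    \item Every semi-POVM $N$ with invertible elements on the same space
      satisfies $-\sum_u\tr\rho(u)\log N(u)\ge h(\PP\rho)-30$.
    \item The operators
      $T(u)=\frac12\bigl(\sigma^{-1}\PP(\rho(u))+2^{-u}I\bigr)$ form a
      semi-POVM, and $-\sum_u\tr\rho(u)\log T(u)\le h(\PP\rho)+2$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Note that $\PP(\bar\rho)=\bar\rho\leqslant\sigma\leqslant2\bar\rho$ and
  $0\le S(\bar\rho)+\tr\bar\rho L\le1$. Also $\tr\rho(u)B=\tr\PP(\rho(u))B$
  whenever $B$ commutes with $\sigma$.

  For (i), let $N'(u)$ be obtained from $N(u)$ by Lemma \ref{commute}. Then
  $\sum_u\tr\sigma N'(u)\le2^{29}\tr\sigma\le2^{30}$. Apply \eqref{gibbs} to
  $\bigoplus_u\PP(\rho(u))$ and $\bigoplus_u(L+\log N'(u))$, where $u$ runs
  over the support of $\rho$. We obtain
  \[
    \sum_uS(\PP(\rho(u)))+\tr\bar\rho L+\sum_u\tr\rho(u)\log N'(u)\le30.
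  \]
  Since $\log N(u)\leqslant\log N'(u)$, this proves (i).

  For (ii), $T$ is a semi-POVM because $\sigma^{-1}\bar\rho\leqslant I$. For
  each $u$ and all small $\varepsilon>0$, we have
  $T(u)\geqslant\frac12\sigma^{-1}(\PP(\rho(u))+\varepsilon I)$. Take
  logarithms and let $\varepsilon\to0$. Then
  \[
    -\tr\rho(u)\log T(u)\le S(\PP(\rho(u)))+\tr\rho(u)(L+I).
  \]
  Summing over $u$ proves (ii).
\end{proof}

We shall use the following case of Fan's minimax theorem \cite{F53}. Let
$\mathcal K$ be a compact convex subset of a Hausdorff topological vector
space, and let $\mathcal E$ be a convex set. If
$f\colon\mathcal K\times\mathcal E\to\mathbb R$ is convex and lower
semicontinuous in the first variable and affine in the second, then
$\min_{\mathcal K}\sup_{\mathcal E}f=\sup_{\mathcal E}\min_{\mathcal K}f$.

\begin{proof}[Proof of Theorem \ref{free}]
  Let $\mathcal K$ be the set of families $R=(R_J)_{\lambda_J<0}$ of semi-POVMs
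  on $X$ with $R_J(u)\geqslant2^{-u-1}I$ for all $u$. It is convex, and it is
  compact in the product of the weak operator topologies. Let $\mathcal E$ be
  the convex set of ensembles $\rho$ of finite rank operators on $X$, labeled
  by tuples, with $\abs{\rho}=1$. Define
  \[
    f(R,\rho)=\sum_{J:\,\lambda_J\ne0}\lambda_J\sum_u\tr\rho_J(u)\log R_J(u),
  \]
  where the $R_J$ with $\lambda_J>0$ are the given ones. This function is
  affine in $\rho$. It is convex in $R$, because the logarithm is operator
  concave. It is continuous in $R$ for the strong operator topology. A strongly
  closed convex set is weakly closed, so $f$ is also weakly lower
  semicontinuous in $R$.

  Fix $\rho\in\mathcal E$. Let $V$ be the range of $\bar\rho$, and define
  $\sigma$ and $\PP$ on $V$ as in Proposition \ref{entropy}. For $\lambda_J>0$,
  compress $R_J$ to $V$. By \eqref{jensen} and Proposition \ref{entropy} (i),
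  \[
    -\sum_u\tr\rho_J(u)\log R_J(u)\ge h(\PP\rho_J)-30.
  \]
  For $\lambda_J<0$, choose
  $R_J(u)=\frac12\bigl(\sigma^{-1}\PP(\rho_J(u))+2^{-u}I\bigr)$, with the first
  term extended by zero outside $V$. This defines an element of $\mathcal K$.
  By Proposition \ref{entropy} (ii), these $R_J$ satisfy
  \[
    -\sum_u\tr\rho_J(u)\log R_J(u)\le h(\PP\rho_J)+2.
  \]
  The ensembles $\PP\rho_J$ are the marginals of the single ensemble $\PP\rho$.
  Since $\lambda$ is valid,
  \[
    f(R,\rho)\le-\sum_J\lambda_Jh(\PP\rho_J)+30\sum_J\abs{\lambda_J}
    \le30\sum_J\abs{\lambda_J}.
  \]
  By the minimax theorem, one $R\in\mathcal K$ satisfies this bound for all
  $\rho\in\mathcal E$. Apply it to the ensemble whose only nonzero element is
  $\rho(\bs)=xx^*$, for an arbitrary tuple $\bs$ and unit vector $x$. This is
  the assertion of the theorem.
\end{proof}

\section{Discussion}\label{discussion}

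Tadaki connected the difficulty of proving \eqref{sub} with the
non-commutativity of the elements of $M$. Our results show that two conditions
act together. If the approximations $M_l(u)$ all commuted, then their products
would increase with $l$, and the classical proof would apply. If
lower-computability is dropped, then Theorem \ref{free} supplies a product of
non-commuting measurements. The inequality fails because such a product has to
be enumerated without knowledge of the later increments of its factors.
In Section \ref{failure}, those increments depend on signs which are chosen
after the approximations to $M(s,t)$ have been seen.

The failure is nevertheless small. For strings of any length, and on states of
$q$ qubits, $\OH$ satisfies every computable linear law of entropy with quantum
side information to within $O(\log q)$ bits.

We have not determined the leading constant in \eqref{twosided}. We also do not
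know whether the defect of subadditivity for strings of length $n$ is
$O(\log n)$ uniformly over all states of $X$. Theorem \ref{fail} shows that it
is at least $\log n-\log\log n-O(1)$ for infinitely many $n$, while our upper
bound depends on the dimension. Finally, we have not addressed the other
problem of \cite[Section 6]{T06}, which asks for a definition of $\OH$ in terms
of a computing machine.

\end{document}
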